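\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Nopt}{N_{\rm opt}^q}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Direct Proof of the Fitting Matrix Theorem for Linear Index Coding With Multiple Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a direct proof is given for the theorem of Kim and No that the optimal length of a scalar linear index code with multiple senders, all heard by every receiver, is the minimum rank of a fitting matrix. The proof sets the side information to zero and reads a fitting matrix off the decoders as one matrix product. It uses no lemma and no earlier result on index coding, and it allows any finite field, any demands, and nonlinear decoders. In addition, their characterization of coding gain by message-connected $0$-cycles is obtained from one exchange of coordinates instead of a recursive decomposition, and is extended to nonlinear encoders. Finally, the same matrix product gives the optimal scalar linear codelength when each receiver hears only some senders, including the two-sender formula of Kim and No.
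\end{abstract}

\begin{IEEEkeywords}
Cellular network, fitting matrix, index coding, minimum rank, multiple senders.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{ndex} coding, which goes back to Birk and Kol \cite{BK}, asks how many broadcast symbols are needed when each receiver already knows some of the messages. For one sender, Bar-Yossef, Birk, Jayram, and Kol \cite{BBJK} showed that the optimal length of a scalar linear code is the minimum rank of a matrix fitting the side information.

The problem with messages spread over several senders was posed by Ong, Ho, and Lim \cite{OHL}, and cycle and clique covers for two senders were developed in \cite{TOJ}. Li, Ong, and Johnson \cite{LOJ} minimized the sum of the ranks of the encoding matrices subject to decoding constraints. Kubjas and Skachek \cite{KS} gave a rank characterization for one-round data dissemination in networks of arbitrary topology. A more recent preprint \cite{KE} treats multiple senders through hypergraphs.

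Kim and No \cite{KN} defined a fitting matrix with one column for each pair of a sender and a receiver. Their main theorem \cite[Theorem 1]{KN} says that a column basis of a fitting matrix of minimum rank generates an optimal scalar linear code. Their converse begins with a span criterion quoted from \cite{BBJK}: the unit vector of a wanted message lies in the span of the encoding vectors and the unit vectors of the side information. The criterion is proved by contradiction, using a vector in the orthogonal complement of that span. The resulting linear relations are then regrouped by sender, and a separate corollary normalizes the coefficients.

In this paper, we prove the theorem in its full generality without these intermediate statements. When the side information is zero, the decoding equation itself says that the decoder is linear on the codewords that can occur. Multiplying the generator matrix by the coefficients of these linear maps gives a fitting matrix which is already normalized. The earlier proof is short once the span criterion is granted, so the saving for this theorem is modest; Remark~\ref{rmk:compare} states exactly what is removed and what is kept. The comparison is with \cite{KN} together with \cite{BBJK}, the simplest complete proof known to us. The proofs of the related characterizations in \cite{LOJ} and \cite{KE} have not been compared with ours.

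We also give self-contained proofs of the other four theorems of \cite{KN}. The saving is largest for the three on $0$-cycles, where one short lemma replaces two recursive arguments and the case analysis built on them.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:encoding} contains the whole proof of the main theorem. Message-connected $0$-cycles are treated in Section~\ref{sec:properties} and cellular networks in Section~\ref{sec:cellular}. Section~\ref{sec:conclusions} concludes.

\section{Preliminary}\label{sec:prelim}

We follow the notation of \cite{KN} so that the statements can be compared.

\subsection{Notations}

We write $Z[n]=\{1,\ldots,n\}$, and $\Fq$ denotes the field with $q$ elements. Messages and codewords are row vectors. The restriction of $\x\in\Fq^n$ to $B\subseteq Z[n]$ is $\x_B$, and $e_i$ is the $i$th unit row vector. A \emph{column basis} of a matrix is a set of its columns forming a basis of its column space.

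\subsection{Problem Formulation}

The messages are $\x=(x_1,\ldots,x_n)\in\Fq^n$. Sender $s_j$ in $S=\{s_1,\ldots,s_{|S|}\}$ holds $\x_{M_j}$, where the sets in $M=\{M_1,\ldots,M_{|S|}\}$ cover $Z[n]$. The indices held by at least two senders form the set $M_c$. For $k\in Z[m]$, receiver $R_k$ knows $\x_{\cX_k}$ and wants $x_{f(k)}$, where $f(k)\notin\cX_k$. Put $\cY_k=Z[n]\setminus(\cX_k\cup\{f(k)\})$. The side information graph $\cG$ records the pairs $(f(k),\cX_k)$. Until Section~\ref{sec:cellular}, every receiver hears every sender.

\begin{definition}\label{def:code}
A $(\cG,M)$-IC of length $N=N_1+\cdots+N_{|S|}$ consists of:
\begin{enumerate}
\item A generator matrix $G=(G^{(1)}\ \cdots\ G^{(|S|)})$, where $G^{(j)}\in\Fq^{n\times N_j}$ has zero rows outside $M_j$. Sender $s_j$ transmits $\x G^{(j)}$.
\item Functions $D_1,\ldots,D_m$, not necessarily linear, such that $D_k(\x G,\x_{\cX_k})=x_{f(k)}$ for all $\x\in\Fq^n$.
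\end{enumerate}
\end{definition}

The least possible length is denoted by $\Nopt(\cG,M)$. Uncoded transmission shows that it is at most $n$.

\section{Encoding Procedure of $(\cG,M)$-IC}\label{sec:encoding}

We first restate the fitting matrix of \cite[Definition 3]{KN}.

\begin{definition}\label{def:fitting}
A matrix $F=(F^{(1)}\ \cdots\ F^{(|S|)})$ with blocks $F^{(j)}\in\Fq^{n\times m}$ is a \emph{fitting matrix} if:
\begin{enumerate}
\item Each $F^{(j)}$ has zero rows outside $M_j$.
\item There are $a_j^k\in\Fq$ such that, for every $k\in Z[m]$,
\[
\sum_{j=1}^{|S|}a_j^kF^{(j)}_{i,k}=
\begin{cases}
1,& i=f(k),\\
0,& i\in\cY_k.
\end{cases}
\]
\end{enumerate}
It is \emph{normalized} if 2) holds with all $a_j^k=1$.
\end{definition}

The following statement contains both Theorem 1 and Corollary 1 of \cite{KN}.

\begin{theorem}\label{thm:main}
The minimum rank of a fitting matrix is $\Nopt(\cG,M)$, and a normalized fitting matrix attains it. Any column basis of any fitting matrix of minimum rank is an optimal generator matrix.
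\end{theorem}

\begin{IEEEproof}
Let $F$ be a fitting matrix. Choose a column basis and assign each chosen column to the sender of its block. The transmitted symbols determine $\x F$, and $\sum_j a_j^k(\x F^{(j)})_k$ is $x_{f(k)}$ plus terms known to $R_k$. Thus the column basis generates a code of length $\rank F$.

Conversely, take a code of length $N$. If $\x_{\cX_k}=\zero$, then $D_k(\x G,\zero)=x_{f(k)}$. Since $\x G$ and $x_{f(k)}$ are both linear in $\x$, the map $D_k(\cdot,\zero)$ is linear on the subspace formed by these codewords. Extending it linearly to $\Fq^N$ gives a column vector $d_k$ with
\begin{equation}\label{eq:decoder}
\x Gd_k=x_{f(k)}\quad\text{whenever }\x_{\cX_k}=\zero.
\end{equation}
Cut $A=(d_1\ \cdots\ d_m)$ into row blocks $A^{(j)}$ of heights $N_j$, and put
\begin{equation}\label{eq:product}
F=G\,\diag\big(A^{(1)},\ldots,A^{(|S|)}\big).
\end{equation}
The block $F^{(j)}=G^{(j)}A^{(j)}$ has zero rows outside $M_j$. The blocks sum to $GA$, so \eqref{eq:decoder} with $\x=e_i$, $i\notin\cX_k$, is condition 2) with all $a_j^k=1$. Hence $F$ is a normalized fitting matrix, and $\rank F\le\rank G\le N$. Taking $N=\Nopt(\cG,M)$ completes the proof.
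\end{IEEEproof}

\begin{remark}\label{rmk:compare}
The first paragraph of the proof is the usual argument \cite{BBJK}, \cite{KN}. Separating a decoding combination by sender is the idea of \cite{KN}, and the product $GA$ of encoding and decoding matrices is standard for one sender with linear decoders; see, e.g., \cite{MCJ}. The change is that \eqref{eq:decoder}, which does the work of the span criterion \cite[Claim 1]{KN}, is read directly from Definition~\ref{def:code}. This removes the orthogonal complement, the argument by contradiction, the coefficients of the side information, and the separate normalization. What remains is the extension of a linear functional from a subspace and one block multiplication.
\end{remark}

\begin{example}
Consider the instance of \cite[Remark 3]{KN} over $\mathbb{F}_2$. Here $M_1=\{1,4\}$, $M_2=\{2,3,4\}$, $f(k)=k$, and $R_1,\ldots,R_4$ know $x_2,x_3,x_1,x_2$, respectively. Sender $s_1$ transmits $y_1=x_1+x_4$, while $s_2$ transmits $y_2=x_2+x_4$ and $y_3=x_2+x_3$. With zero side information, the four receivers output $y_1+y_2$, $y_3$, $y_1+y_2+y_3$, and $y_2$. Then \eqref{eq:product} is
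\[
F=\left(\begin{array}{c|cc}1&0&0\\0&1&1\\0&0&1\\1&1&0\end{array}\right)
\left(\begin{array}{cccc|cccc}1&0&1&0&0&0&0&0\\\hline 0&0&0&0&1&0&1&1\\0&0&0&0&0&1&1&0\end{array}\right),
\]
which is a normalized fitting matrix of rank $3$.
\end{example}

\section{Properties of $(\cG,M)$-IC}\label{sec:properties}

This section does not use fitting matrices. A \emph{general code} is defined as in Definition~\ref{def:code}, except that the $N_j$ symbols of $s_j$ may be arbitrary functions of $\x_{M_j}$. The \emph{message graph} $U$ of \cite{OHL} has vertex set $Z[n]$, and two distinct vertices are adjacent when some $M_j$ contains both. We write $U[B]$ for the subgraph induced by $B$.

\begin{definition}[\cite{KN}, \cite{KN17}]
A nonempty set $B\subseteq Z[n]$ is a \emph{$0$-cycle} if $\cX_k\cap B\ne\emptyset$ whenever $f(k)\in B$. It is \emph{message-connected} if $U[B]$ is connected.
\end{definition}

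The next lemma takes the place of \cite[Lemmas 1 and 2]{KN}. Its proof is an instance of the cut-and-paste argument of communication complexity \cite{KuN}.

\begin{lemma}\label{lem:exchange}
Suppose that a general code gives the same codeword to $\x\ne\x'$, and let $\Delta=\{i:x_i\ne x'_i\}$. Then the vertex set $B$ of each connected component of $U[\Delta]$ is a message-connected $0$-cycle.
\end{lemma}

\begin{IEEEproof}
Let $\z$ agree with $\x'$ on $B$ and with $\x$ elsewhere. Each $M_j\cap\Delta$ is a clique of $U[\Delta]$, so it is contained in $B$ or disjoint from $B$. Hence $\z_{M_j}$ is $\x'_{M_j}$ or $\x_{M_j}$, and $\z$ has the same codeword as $\x$. These two vectors differ exactly on $B$. A receiver with $f(k)\in B$ must tell them apart, so $\cX_k\cap B\ne\emptyset$.
\end{IEEEproof}

We obtain \cite[Theorem 4]{KN}, with the lower bound extended to general codes.

\begin{theorem}\label{thm:cycle}
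$\Nopt(\cG,M)=n$ exactly when no message-connected $0$-cycle exists. In that case every general code also has length at least $n$.
\end{theorem}

\begin{IEEEproof}
If no such $0$-cycle exists, Lemma~\ref{lem:exchange} shows that the encoding map of every general code is injective. Thus $q^N\ge q^n$.

If $B$ is such a $0$-cycle, use the spanning tree code of \cite{OHL}, \cite{TOJ}, \cite{KN}. For each edge $uv$ of a spanning tree of $U[B]$, a sender holding both messages transmits $x_u-x_v$. The messages outside $B$ are sent uncoded, for a total of $n-1$ symbols. Summing along paths gives $x_u-x_v$ for all $u,v\in B$. Every receiver wanting a message in $B$ knows another message in $B$, and so it can decode.
\end{IEEEproof}

The lemma also gives the two criteria for noncritical side information in \cite[Theorems 2 and 3]{KN}.

\begin{cor}\label{cor:critical}
Let $f(k)\in M_j$ and $T\subseteq\cX_k\setminus M_j$. Assume one of the following:
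\begin{enumerate}
\item $T=\{b\}$, and no message-connected $0$-cycle contains both $b$ and an element of $M_j\cap M_c$.
\item $T=\cX_k\setminus M_j$, $f(k)\notin M_c$, and no message-connected $0$-cycle meets $M_j\cap M_c\cap\cY_k$.
\end{enumerate}
Then, in every general code, $R_k$ can decode without $\x_T$.
\end{cor}

\begin{IEEEproof}
Otherwise two message vectors have the same codeword, agree on $\cX_k\setminus T$, and differ at $f(k)$. By Lemma~\ref{lem:exchange}, $f(k)$ lies in a message-connected $0$-cycle $B$ disjoint from $\cX_k\setminus T$. Since $B$ meets $\cX_k$, it meets $T$. A path in $U[B]$ from $f(k)$ to $T$ has an edge $uv$ with $u\in M_j$ and $v\notin M_j$. Another sender holds both ends of this edge, so $u\in B\cap M_j\cap M_c$. This contradicts 1). Under 2), we have $u\ne f(k)$ and $u\notin\cX_k\setminus T=\cX_k\cap M_j$. Hence $u\in\cY_k$, which is again a contradiction.
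\end{IEEEproof}

\section{Extension to Cellular Network}\label{sec:cellular}

\subsection{Problem Description}

Now $R_k$ hears only the senders $s_j$ with $j\in C_k\subseteq Z[|S|]$, and $R$ denotes this coverage pattern. We assume that $f(k)\in\bigcup_{j\in C_k}M_j$ for every $k$, which is necessary and sufficient for a code to exist. A $(\cG,M,R)$-IC is a $(\cG,M)$-IC in which $D_k$ depends only on $\x_{\cX_k}$ and the sub-codewords with $j\in C_k$. The least length of such a code is $\Nopt(\cG,M,R)$.

\begin{definition}
A \emph{cellular fitting matrix} is a normalized fitting matrix in which the $k$th column of $F^{(j)}$ is zero whenever $j\notin C_k$.
\end{definition}

\subsection{Encoding Procedure of $(\cG,M,R)$-IC}

The product \eqref{eq:product} bounds the rank of each block separately, which gives the following result.

\begin{theorem}\label{thm:coverage}
For any number of senders, $\Nopt(\cG,M,R)$ is the minimum of $\sum_j\rank F^{(j)}$ over all cellular fitting matrices $F$.
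\end{theorem}

\begin{IEEEproof}
Given $F$, let each $s_j$ encode with a column basis of $F^{(j)}$. Then $R_k$ can compute $\sum_{j\in C_k}(\x F^{(j)})_k$, which is $x_{f(k)}$ plus known terms.

Given a code, derive \eqref{eq:decoder} using only the codeword coordinates that $R_k$ hears, and set the other entries of $d_k$ to zero. Then \eqref{eq:product} is a cellular fitting matrix, and $\rank F^{(j)}=\rank(G^{(j)}A^{(j)})\le N_j$.
\end{IEEEproof}

Let $|S|=2$, and associate with $R_k$ the $k$th column of each block of a cellular fitting matrix. For $j=1,2$, let $V_j$ be spanned by the columns of the receivers that hear only $s_j$. Let $V_3$ be spanned by the columns of the receivers that hear both senders. In the setting of \cite{KN}, where $q=2$, $m=n$, and $f(k)=k$, deleting the forced zero columns and reordering gives the matrices of \cite[Definition 7]{KN}. Thus the next corollary contains \cite[Theorem 5]{KN}. The dimension count is the one used there.

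\begin{cor}\label{cor:two}
For two senders,
\[
\Nopt(\cG,M,R)=\min_F\big\{\dim(V_1+V_2+V_3)+\dim(V_1\cap V_2)\big\},
\]
where $F$ ranges over the cellular fitting matrices.
\end{cor}

\begin{IEEEproof}
Denote the expression in braces by $\mu(F)$, and let $W_j$ be the column space of $F^{(j)}$. Since $V_1+V_2+V_3=W_1+W_2$ and $V_j\subseteq W_j$ for $j=1,2$,
\[
\mu(F)\le\dim(W_1+W_2)+\dim(W_1\cap W_2)=\rank F^{(1)}+\rank F^{(2)}.
\]
By Theorem~\ref{thm:coverage}, $\min_F\mu(F)\le\Nopt(\cG,M,R)$.

For the reverse inequality, let $s_j$ encode with a basis of $V_j$. This serves the receivers that hear only $s_j$. Add $\rank F-\dim(V_1+V_2)$ columns of $F$ which, together with $V_1+V_2$, span its column space, and assign each to the sender of its block. The receivers that hear both senders can now compute $\x F$ and decode. The length is $\dim V_1+\dim V_2+\rank F-\dim(V_1+V_2)=\mu(F)$.
\end{IEEEproof}

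\section{Conclusions}\label{sec:conclusions}

The fitting matrix theorem of Kim and No was proved directly from the definition of a scalar linear index code, by multiplying each sender's generator matrix by the coefficients that the decoders use at zero side information. The same product gave the optimal scalar linear codelength under partial coverage. A separate exchange of coordinates gave their results on message-connected $0$-cycles, also for nonlinear encoders.

\end{document}
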